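# Tight Round Bounds for Black-Box Minimization of a Class of Low-Rank Functions Over a Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a linear optimization routine, made in $r$ parallel rounds, are needed to approximately minimize a monotone, subhomogeneous, quasi-concave function of $k$ positive linear forms over a polytope, for fixed $k\ge 2$. We use the black-box model in which the extreme point scheme of Mittal and Schulz operates: the polytope is accessed only through the routine, and the objective is evaluated only in the convex hull of the solutions found. Algorithms may be randomized. Let $L$ be the logarithm of the ratio between the upper and lower bounds on the forms, which we assume exceeds a suitable constant.

If the routine is $\alpha$-approximate for a fixed $\alpha>1$, then for every fixed $r$ and small $\epsilon$, reaching the ratio $\alpha(1+\epsilon)$ takes
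$$\Theta\big(L^{k-1}\,\epsilon^{-(k-1)\,2^{r-1}/(2^r-1)}\big)$$
calls. Every additional round therefore lowers the exponent, and about $\log_2\log(1/\epsilon)$ rounds are needed to come within a polylogarithmic factor of $(L/\sqrt\epsilon)^{k-1}$. For an exact routine the hierarchy collapses: one round takes $\Theta((L/\epsilon)^{k-1})$ calls, while two rounds already attain the fully adaptive optimum $\Theta((L/\sqrt\epsilon)^{k-1})$. The same bounds hold for computing approximate convex Pareto sets by weighted sums.

## 1 Introduction

A common way to attack a non-convex problem is to solve many linear problems over the same feasible set and keep the best answer. If the linear objectives are fixed in advance, they can all be solved in parallel. If they are chosen one after another, fewer may suffice. In this paper we determine this trade-off for the following class of objectives.

**Definition 1.1** *A continuous function $g:\mathbb R^k_{>0}\to\mathbb R_{>0}$ is* admissible *if it is quasi-concave, non-decreasing in each coordinate, and satisfies $g(\lambda y)\le\lambda g(y)$ for all $\lambda\ge1$.*

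The problem we study is
$$\min\ f(x)=g(a_1^Tx,\dots,a_k^Tx)\quad\text{s.t.}\quad x\in P,\tag{1}$$
where $g$ is admissible, $P$ is a polytope, and $0<m\le a_i^Tx\le M$ on $P$. The weaker condition $g(\lambda y)\le\lambda^cg(y)$ reduces to ours on replacing $g$ by $g^{1/c}$, and approximation ratios are then raised to the power $c$. Products of linear functions and mean-risk objectives are covered in this way. We write
$$d=k-1,\qquad L=\ln(M/m).$$

Mittal and Schulz (2013, Section 5) give an approximation scheme for (1) that returns an extreme point. It minimizes $O((L/\epsilon)^d)$ weighted sums of the forms $a_i^Tx$, all chosen in advance, and evaluates $f$ at the minimizers. When linear optimization over $P$ can only be done within a factor $\alpha$, as for the metric traveling salesman problem, such a grid gives the ratio $\alpha(1+\epsilon)$. We ask how far the number of calls can be reduced by using a few rounds instead of one.

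Our computational model is as follows.

- The vectors $a_i$ and the numbers $m,M,\alpha,\epsilon$ are known.
- The polytope is accessed only through an *$\alpha$-solver*. This is a fixed measurable map that takes a non-zero $w\in\mathbb R^k_{\ge0}$ to an extreme point minimizing $\sum_iw_ia_i^Tx$ within a factor $\alpha$.
- Calls are made in $r$ rounds. The weights of a round may depend on random bits and on everything seen before that round.
- The algorithm may evaluate $f$, at any time and free of charge, at convex combinations of the points returned so far. It must output such a combination.

Let $N_r(\alpha,\epsilon)$ be the least $N$ for which some $r$-round algorithm makes at most $N$ calls in total and, for every instance and every $\alpha$-solver, finds an $\alpha(1+\epsilon)$-approximate solution with probability at least $2/3$. We count only solver calls. Our lower bounds do not apply to algorithms that use a separation oracle for $P$ or inspect $g$ elsewhere.

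Throughout, $k\ge2$ is fixed, $M/m\ge(2\alpha)^4$, and $\epsilon$ is sufficiently small. The threshold on $\epsilon$ and all hidden constants depend only on $k$ and $\alpha$, and in Section 5 only on $k$. We put
$$\gamma_r=\frac{2^{r-1}}{2^r-1}=\frac12+\frac1{2(2^r-1)}.$$

**Our results:** In this model we prove the following.

1. **Lower bound for approximate solvers:** For fixed $\alpha>1$ and every $r\ge1$, we have $N_r(\alpha,\epsilon)=\Omega(r^{-2d}L^d\epsilon^{-d\gamma_r})$ (Section 3). This holds even if $g$ is the minimum of a linear function and a constant.

2. **A matching scheme:** We show that $N_r(\alpha,\epsilon)=O(r^{d+1}L^d\epsilon^{-d\gamma_r})$ (Section 4). For each fixed $r$, the lower bound is thus tight up to a constant factor.

3. **Collapse for exact solvers:** If $1\le\alpha\le1+\epsilon$, then $N_r(\alpha,\epsilon)=\Theta(L^d\epsilon^{-d/2})$ for every $r\ge2$, whereas $N_1(\alpha,\epsilon)=\Theta(L^d\epsilon^{-d})$ (Section 5).

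The optimal exponents of $1/\epsilon$ are therefore as follows.

| Rounds | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Exact solver | $d$ | $d/2$ | $d/2$ | $d/2$ |
| Any fixed $\alpha>1$ | $d$ | $2d/3$ | $4d/7$ | $8d/15$ |

Both of our schemes return extreme points, and both choose their weights without looking at $g$.

The two rows differ for the following reason. The answers of an exact solver are tangent planes of one concave function of the weights, so early answers restrict the slopes of later ones. An approximate solver can withhold steep planes until it is queried very close to the place where they matter. Our construction makes many places look alike, and each round eliminates only some of them.

**Related work:** Approximation schemes for low-rank quasi-concave minimization were also given by Kelner and Nikolova (2007) and Goyal and Ravi (2013). The grid used by Mittal and Schulz is due to Diakonikolas and Yannakakis (2008). Helfrich, Herzel, Ruzika, and Thielen (2022) obtain the ratio $\alpha(1+\epsilon)$ with a grid and an $\alpha$-solver. Helfrich, Ruzika, and Thielen (2023) give an adaptive algorithm, whose worst-case number of calls they bound by the size of a grid. A more recent adaptive method is due to Nemesch, Ruzika, Thielen, and Wittmann (2026).

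The exponent $d/2$ is classical in the approximation of convex bodies (Dudley 1974). Sequential probing methods are analyzed by Rote (1992) in the plane, and by Lotov, Bushenkov, and Kamenev (2004) in higher dimensions. For two objectives, Daskalakis, Diakonikolas, and Yannakakis (2016) compare the number of calls with the optimum for the given instance. We claim no novelty for the extreme exponents, $d$ for one round and $d/2$ for unlimited rounds. To our knowledge, the hierarchy between them, and the sufficiency of two rounds for an exact solver in every dimension, are new.

Doubly exponential recursions like ours occur in parallel maximum finding (Valiant 1975) and in batched bandit problems (Perchet, Rigollet, Chassang, and Snowberg 2016). For maximum finding, randomization removes the hierarchy (Reischuk 1985), while here it does not. Our upper bounds use the reciprocity between the volumes of a cap and of its polar counterpart, an idea of Arya, Arya, da Fonseca, and Mount (2020). Lemma 4.4 is a randomized relative of their volume-sensitive bound. Lemma 4.3 uses the sampling method of Clarkson and Shor (1989), with Helly's theorem applied as in Amenta (1994).

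## 2 Preliminaries on Weighted Sums

We identify an extreme point $x$ with its cost vector $y=(a_1^Tx,\dots,a_k^Tx)$. Let $Y$ be the set of these vectors, and let $h(w)=\min_{y\in Y}w\cdot y$.

**Definition 2.1** *A set $Y'\subseteq Y$ is a* $\beta$-cover *if $\min_{y\in Y'}w\cdot y\le\beta h(w)$ for all $w\ge0$.*

Covers are the approximate convex Pareto sets of Diakonikolas and Yannakakis (2008). Their use for (1) rests on the following lemma, whose proof we recall.

**Lemma 2.2 (cf. Mittal and Schulz (2013))** *For $\beta\ge 1$ and every admissible $g$, a $\beta$-cover contains a $\beta$-approximate solution of* (1).

*Proof.* Let $y^*$ be the cost vector of an optimal solution. No non-negative weight vector separates $\beta y^*$ from $\operatorname{conv}(Y')+\mathbb R^k_{\ge0}$. Hence some $\bar y\in\operatorname{conv}(Y')$ satisfies $\bar y\le\beta y^*$, and $\min_{Y'}g\le g(\bar y)\le g(\beta y^*)\le\beta g(y^*)$. $\square$

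Our schemes construct covers. By the lemma, our lower bounds apply to that task as well.

We write $|C|$ for the volume of a set $C\subseteq\mathbb R^d$, and $C^\circ$ for its polar. By the theorem of John (1948), a convex body $C$ contains an ellipsoid whose dilation by $d$ about its center contains $C$. Comparing $C$ with these two ellipsoids gives
$$|C|\cdot|(C-C)^\circ|=\Omega(1).\tag{2}$$

## 3 The Lower Bound

Every finite set $Y\subset[m,M]^k$ defines an instance. Take $P=\operatorname{conv}\{(y,\|y\|_2^2):y\in Y\}$, and let the $a_i$ be the first $k$ unit vectors. All the listed points are extreme, and each reveals only its cost vector. By scaling, we assume that $mM=1$.

Our hard objectives have the form $g(y)=\min\{G,\ w^*\cdot y\}$ with $G>0$ and $w^*>0$, and these are admissible. The *blank run* of an algorithm is its run with the constant objective $G$. We use the following observation.

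(B) If every answer in the blank run satisfies $w^*\cdot y\ge G$, then the run with objective $g$ and the same random bits is identical to it, and its output has value $G$.

Indeed, $g$ then equals $G$ at every point where the algorithm may evaluate it.

### 3.1 Construction of the Hard Instances

For $s>0$, define the set of *sites*
$$\Lambda_s=\Big\{t\in s\mathbb Z^k:\ \sum_it_i=0,\ \ |t_i|\le\frac{L}{4k}\text{ for }i\le d\Big\}.$$
It has $\#\Lambda_s\ge(L/(4ks))^d$ elements. Put $b^t=(e^{t_1},\dots,e^{t_k})$. Since $\|t\|_\infty\le L/4$ and $2\alpha\le e^{L/4}$, any vector within a factor $2\alpha$ of $b^t$ in every coordinate lies in $[m,M]^k$.

For a weight vector $w$, define a point $u^t(w)$ of the standard simplex by
$$u^t_i(w)=\frac{w_ib^t_i}{w\cdot b^t}.$$
For an affine function $\psi$ on the simplex, let $b^t[\psi]$ be the vector with coordinates $b_i^t(1+\psi(e_i))$, where $e_i$ is the $i$th unit vector. Then
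$$w\cdot b^t[\psi]=(w\cdot b^t)\big(1+\psi(u^t(w))\big)\quad\text{for all }w.\tag{3}$$

Now fix $\alpha>1$ and $r\ge1$. Set
$$\theta=\min\Big\{\frac12,\,1-\frac1\alpha\Big\},\qquad K=768k^4,\qquad s=30rK\sqrt\epsilon,\qquad \xi=\Big(\frac{8\sqrt\epsilon}{\theta}\Big)^{1/(2^r-1)}.$$
We take $\epsilon$ so small that $8\sqrt\epsilon\le\theta$ and $\sqrt\epsilon\le k^{-2}$. For $j=0,\dots,r$, put
$$\rho_j=\sqrt\epsilon\,\xi^{2^j-1},\qquad\pi_j=(\rho_j/\rho_0)^d.$$
The radii $\rho_j$ are non-increasing, from $\rho_0=\sqrt\epsilon$ to $\rho_r=8\epsilon/\theta$. Also,
$$\pi_j/\pi_{j-1}^2=\xi^d\quad\text{for }j=1,\dots,r.\tag{4}$$

For each site $t\in\Lambda_s$ we make the following random choices, all independently.

- We choose a *depth* $J_t\in\{0,\dots,r\}$ with $\Pr[J_t\ge j]=\pi_j$.
- We choose *centers* $z_0^t,\dots,z_r^t\in\mathbb R^d$. Here $z_0^t=(1/k,\dots,1/k)$, and the increment $z_j^t-z_{j-1}^t$ is uniform in $[-\rho_{j-1}/(2r),\,\rho_{j-1}/(2r)]^d$.

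The centers satisfy
$$\|z_l^t-z_j^t\|_\infty\le\rho_j/2\quad\text{for }l\ge j.\tag{5}$$

The solver answers a query $w$ as follows, breaking ties by fixed rules.

1. Assign $w$ to a site $t$ minimizing $w\cdot b^t$, and let $u=u^t(w)$. Say that $w$ *passes test $j$* if $|u_i-z^t_{j,i}|\le\rho_j$ for all $i\le d$.
2. If $w$ passes tests $0,\dots,J_t$, return $b^t$.
3. Otherwise, let $j$ be the first test that fails. Choose $i\le d$ and $\varsigma\in\{-1,1\}$ with $\varsigma(u_i-z^t_{j,i})>\rho_j$. Return $b^t[\psi]$, where
$$\psi(v)=4\epsilon\Big(1-\frac{\varsigma(v_i-z^t_{j,i})}{\rho_j}\Big).\tag{6}$$

Let $Y$ consist of the finitely many possible answers, together with the vectors $b^t/\alpha$ for $t\in\Lambda_s$. A query *reaches level $j$ of $t$* if it is assigned to $t$, we have $J_t\ge j$, and it passes tests $0,\dots,j$.

**Lemma 3.1** *We have $Y\subset[m,M]^k$, and the procedure above is an $\alpha$-solver for $Y$.*

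*Proof.* On the simplex, each function (6) satisfies $|\psi|\le8\epsilon/\rho_j\le\theta$. So every vector of $Y$ lies between $b^t/\alpha$ and $\frac32b^t$ for some site $t$. This proves the first claim, and shows that $\alpha h(w)\ge\min_tw\cdot b^t$. In Step 3 we have $\psi(u)<0$. By (3), the answer to $w$ therefore always has weight at most $\min_tw\cdot b^t$. $\square$

### 3.2 Analysis of the Construction

Choose a site $t^*$ uniformly at random, and condition the construction on $J_{t^*}=r$. We call the result the *planted distribution*. Let $u^*$ be the point of the simplex whose first $d$ coordinates are $z_r^{t^*}$. By (5) and $\rho_0\le k^{-2}$,
$$u_i^*\ge\frac1{2k}\ \text{ for all }i,\qquad\sum_{i=1}^k\Big|u_i^*-\frac1k\Big|\le k\rho_0.\tag{7}$$
Put $w_i^*=u_i^*/b_i^{t^*}$, so that $w^*\cdot b^{t^*}=1$ and $u^{t^*}(w^*)=u^*$. The objective is
$$g(y)=\min\{1+2\epsilon,\ w^*\cdot y\}.$$
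Since $b^{t^*}/\alpha\in Y$, the optimal value is at most $1/\alpha$. A solution of value $1+2\epsilon$ is thus not $\alpha(1+\epsilon)$-approximate.

We first show that answers from other sites are unlikely to help. Call $t^*$ *isolated* if $\|t-t^*\|_\infty\ge K\epsilon/\rho_j$ for all sites $t\ne t^*$ and all $j\le J_t$.

**Lemma 3.2** *If $t^*$ is isolated, then the answer $y$ to any query that does not reach level $r$ of $t^*$ satisfies $w^*\cdot y\ge1+2\epsilon$.*

*Proof.* If the query is assigned to $t^*$, then $y=b^{t^*}[\psi]$ with $\psi$ as in (6). By (5) we have $\psi(u^*)\ge2\epsilon$, and (3) gives the claim.

Suppose that it is assigned to $t\ne t^*$. Write $\delta=t-t^*$ and $\Delta=\|\delta\|_\infty$, so that $\Delta\ge K\rho_0$. The coordinates of $\delta$ sum to zero, so one of them is at least $\Delta/k$. The quantity $e^x-1-x$ is always non-negative, and is at least $x^2/2$ for $x\ge0$. Using (7), we get
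$$w^*\cdot b^t=\sum_iu_i^*e^{\delta_i}\ \ge\ 1-k\rho_0\Delta+\frac{\Delta^2}{4k^3}\ \ge\ 1+X,\qquad\text{where }X=\frac{\Delta^2}{8k^3}\ge8\epsilon.$$
This settles the case $y=b^t$.

Now let $y=b^t[\psi]$, where $\psi$ comes from a test $j\le J_t$. Consider $u=u^{t^*+\tau\delta}(w^*)$ as a function of $\tau\in[0,1]$. The derivative of $u_i$ is $u_i(\delta_i-\sum_lu_l\delta_l)$, which is at most $2\Delta$ in absolute value. Together with (5), this gives $|u_i^t(w^*)-z^t_{j,i}|\le2\Delta+\rho_0\le3\Delta$. Since $t^*$ is isolated,
$$\psi(u^t(w^*))\ge-\frac{12\epsilon\Delta}{\rho_j}\ge-\frac{12\Delta^2}{K}\ge-\frac X8.$$
We also have $\psi\ge-1/2$ on the simplex. By (3),
$$w^*\cdot y\ge(1+X)\big(1-\min\{1/2,\,X/8\}\big)\ge1+X/4\ge1+2\epsilon.$$
The middle inequality follows by considering $X\le4$ and $X\ge4$ separately. $\square$

**Lemma 3.3** *Under the planted distribution, $t^*$ is isolated with probability at least $9/10$.*

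*Proof.* The condition for $j=0$ always holds, as $s\ge K\sqrt\epsilon$. For any $R>0$, at most $(3R/s)^d$ other sites lie within distance $R$ of $t^*$. For $j\ge1$, the expected number of sites that violate the condition at $j$ is therefore at most
$$\Big(\frac{3K\epsilon}{\rho_js}\Big)^d\pi_j=(10r)^{-d}.$$
Summing over $j=1,\dots,r$ proves the lemma. $\square$

The next lemma says that an algorithm with few calls is unlikely to descend more than one level of $t^*$ per round.

**Lemma 3.4** *Consider the blank run of an $r$-round algorithm with at most $N$ calls. Under the planted distribution, the probability that some query reaches level $r$ of $t^*$ is at most $N(2r\xi)^d/\#\Lambda_s$.*

*Proof.* Fix the random bits of the algorithm. The blank run is then a function of the depths and centers alone. We first work with their unconditioned distribution.

For $1\le j\le r$, let $A_{t,j}$ be the event that $J_t\ge j-1$ and no query before round $j$ reaches level $j-1$ of $t$. Let $F_{t,j}$ be the event that $A_{t,j}$ holds and a query in round $j$ reaches level $j$ of $t$. If some query reaches level $r$ of $t$, then some $F_{t,j}$ occurs. To see this, take the least $j\ge1$ for which level $j$ is reached within the first $j$ rounds.

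Condition on the choices at all sites other than $t$, on $z^t_0,\dots,z^t_{j-1}$, and on the event $J_t\ge j-1$. These data determine whether a query reaches level $j-1$ of $t$, and they determine its answer if it does not. Hence they determine whether $A_{t,j}$ holds and, if it holds, all the queries of round $j$.

Given these data, $J_t=r$ with probability $\pi_r/\pi_{j-1}$. Independently, $z_j^t$ is uniform in a cube of side $\rho_{j-1}/r$. A fixed query assigned to $t$ therefore passes test $j$ with probability at most $(2r\rho_j/\rho_{j-1})^d=(2r)^d\pi_j/\pi_{j-1}$. Let $n_{t,j}$ be the number of queries of round $j$ assigned to $t$. By (4),
$$\Pr[F_{t,j}\text{ and }J_t=r]\le\mathbb E[n_{t,j}]\cdot\frac{\pi_r}{\pi_{j-1}}\cdot(2r)^d\frac{\pi_j}{\pi_{j-1}}=\mathbb E[n_{t,j}]\,\pi_r(2r\xi)^d.$$

The probability under the planted distribution is at most
$$\frac1{\#\Lambda_s}\sum_{t,j}\frac{\Pr[F_{t,j}\text{ and }J_t=r]}{\pi_r}.$$
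The lemma follows because $\sum_{t,j}n_{t,j}\le N$. $\square$

Combining these lemmas gives our main result.

**Theorem 3.5** *Fix $k\ge2$ and $\alpha>1$. In the model of Section 1, for $M/m\ge(2\alpha)^4$, all sufficiently small $\epsilon$ and all $r\ge1$,*
$$N_r(\alpha,\epsilon)=\Omega\big(r^{-2d}L^d\epsilon^{-d\gamma_r}\big).$$

*Proof.* Suppose that an algorithm makes at most $\#\Lambda_s/(10(2r\xi)^d)$ calls. By Lemmas 3.2–3.4 and (B), its output has value $1+2\epsilon$ with probability at least $4/5$ under the planted distribution. By averaging, it fails with probability at least $4/5$ on some fixed instance and solver. Finally,
$$\#\Lambda_s=\Omega\big((L/(r\sqrt\epsilon))^d\big)\qquad\text{and}\qquad 1/\xi\ge(\theta/8)\,\epsilon^{-1/(2(2^r-1))}.\qquad\square$$

## 4 A Matching Approximation Scheme

### 4.1 Reduction to a Problem on the Cube

Let $D=[0,1]^d$. We call an affine function on $\mathbb R^d$ *tame* if its gradient lies in $[-1,1]^d$.

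**Definition 4.1** *In the* cube problem with tolerance $\delta$*, there is an unknown function $\phi$, which is the maximum of finitely many tame functions called its* pieces*. A query $z\in D$ returns a tame function $\ell_z$, given by a fixed measurable assignment, such that*
$$\ell_z(z)\ge\phi(z)\qquad\text{and}\qquad\ell_z\le\phi+\delta\ \text{ on }D.$$
*The* error *of a set of answers with pointwise maximum $H$ is $\max_D(\phi-H)$.*

Put $\Gamma=\alpha(k+1)^2$.

**Lemma 4.2** *Suppose that an $r$-round procedure for the cube problem with tolerance $\alpha-1$ always achieves error at most $\epsilon/\Gamma$, and makes at most $Q$ queries in expectation, where $Q\ge1$. Then $N_r(\alpha,\epsilon)=O(L^dQ)$.*

*Proof.* Let $I=\lceil\log_2(M/m)\rceil$. Divide $[0,1]$ into the interval $[0,2^{-I}]$ and the intervals $[2^{-l},2^{-l+1}]$ for $1\le l\le I$. Consider the boxes of weights in which one coordinate equals $1$ and every other coordinate ranges over one of these intervals. There are $O(L^d)$ boxes, and every non-zero $w\ge0$ has a positive multiple in one of them.

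Parametrize a box coordinatewise by an increasing affine map $w(z)$, $z\in D$. For $y\in[m,M]^k$ we have $2^{-I}M\le m\le w(0)\cdot y$. Hence
$$w(0)\cdot y\le w(z)\cdot y\le(k+1)\,w(0)\cdot y.\tag{8}$$
Let $y_z$ be the answer to $w(z)$, and let $\nu=w(0)\cdot y_0$. One extra call in the first round reveals $\nu$. By (8), we have $\nu/\alpha\le h(w(z))\le(k+1)\nu$ on $D$. Define
$$\ell_z(x)=-\frac{w(x)\cdot y_z}{\Gamma\nu},\qquad\phi(x)=-\frac{\alpha h(w(x))}{\Gamma\nu}.$$
As pieces of $\phi$ we take the functions $-\alpha\, w(x)\cdot y/(\Gamma\nu)$ for those $y\in Y$ that are optimal somewhere in the box. By (8), these pieces and all the $\ell_z$ map $D$ into $[-1,0]$, so they are tame. The two inequalities of Definition 4.1 hold with $\delta=\alpha-1$.

An error of at most $\epsilon/\Gamma$ means that, for each $w$ in the box, some answer $y$ satisfies
$$w\cdot y\le\alpha h(w)+\epsilon\nu\le\alpha(1+\epsilon)h(w).$$
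Running the procedure on all boxes in parallel thus gives an $\alpha(1+\epsilon)$-cover, and Lemma 2.2 applies. We abort if the number of calls would exceed three times the bound on its expectation. By Markov's inequality, this has probability at most $1/3$. $\square$

### 4.2 Shrinking the Uncertain Region

A *sample of intensity $\lambda$* is the set $S$ consisting of the origin and the points of a Poisson process of intensity $\lambda$ on $D$. In this subsection, $z\mapsto\ell_z$ is any measurable assignment of tame functions that is fixed before $S$ is drawn. For $p\in\mathbb R^d$, define
$$H=\max_{z\in S}\ell_z,\qquad\tau(p)=\min_{z\in S}\big(H(z)-p\cdot z\big),\qquad V_p=\{x\in D:H(x)-p\cdot x<\tau(p)\}.\tag{9}$$
The set $V_p$ is convex and contains no sample point. Let $B=[-2,2]^d$.

**Lemma 4.3** *Uniformly in $p$ and in the assignment, $\mathbb E|V_p|=O(\lambda^{-1})$ and $\mathbb E|V_p|^2=O(\lambda^{-2})$.*

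The proof is given in the appendix.

For $0<\eta\le1$, the *uncertain region* $U(S,H)$ is the set of $x\in D$ for which some tame function $\varphi$ satisfies $\varphi\le H$ on $S$ and $\varphi(x)>H(x)+\eta$.

**Lemma 4.4** $\mathbb E|U(S,H)|=O(\eta^{-d}\lambda^{-2})$.

*Proof.* Let $x\in U(S,H)$, and let $\varphi$ be a corresponding function, with gradient $p_0$. The function $\chi=\varphi-H$ is concave and is non-positive on $S$. Put
$$C=\{x'\in D:\chi(x')>0\},\qquad C'=\tfrac12(x+C).$$
Then $x\in C'$, and $\chi>\eta/2$ on $C'$.

Let $q\in\frac\eta2(C-C)^\circ$. We claim that $C'\subseteq V_{p_0+q}$. Take $x'\in C'$ and $z\in S$. The segment from $x'$ to $z$ contains a point $x''$ in the closure of $C$ with $\chi(x'')=0$. By the choice of $q$,
$$\chi(x')+q\cdot x'>\chi(x'')+q\cdot x''.$$
By concavity, the same inequality holds with $z$ in place of $x''$. This proves the claim.

For each $i$, one of the points $x\pm\frac\eta2e_i$ lies in $D$, and by tameness it lies in $C$. Thus $|q_i|\le1$, and $p_0+q\in B$. Using (2), we obtain
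$$\int_B\mathbf 1[x\in V_p]\,|V_p|\,dp\ \ge\ (\eta/2)^d\,|(C-C)^\circ|\cdot2^{-d}|C|=\Omega(\eta^d).$$
Integrating over $x\in U(S,H)$ gives $|U(S,H)|=O(\eta^{-d})\int_B|V_p|^2\,dp$. Now apply Lemma 4.3. $\square$

### 4.3 Outline of the Scheme

Put $\eta=\epsilon/((r+2d)\Gamma)$, $T=\eta^{-d}$ and $Q=T^{\gamma_r}$. Define $\lambda_j=(T/Q)(Q^2/T)^{2^{j-1}}$, so that
$$\lambda_1=Q,\qquad\lambda_{j+1}T/\lambda_j^2=Q,\qquad\lambda_r=T.\tag{10}$$
Let $H_j$ denote the maximum of all answers received in the first $j$ rounds. The procedure for the cube problem is as follows.

1. Set $U_0=D$.
2. In round $j=1,\dots,r-1$:

   (a) For $z\in U_{j-1}$, let $\ell'_z=\ell_z$. For $z\notin U_{j-1}$, let $\ell'_z$ be the first earlier answer that attains $H_{j-1}(z)$.

   (b) Draw a sample $S_j$ of intensity $\lambda_j$, and query the points of $S_j\cap U_{j-1}$.

   (c) Set $H_j'=\max_{z\in S_j}\ell'_z$ and $U_j=U(S_j,H'_j)$.
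3. In round $r$, divide $D$ into cubes of side $1/\lceil1/\eta\rceil$. Query one point in each cube that is contained in $U_{r-1}$.

**Theorem 4.5** *Fix $k\ge2$ and $\alpha\ge1$. Under the assumptions of Section 1, for all $r\ge1$,*
$$N_r(\alpha,\epsilon)=O\big(r^{d+1}L^d\epsilon^{-d\gamma_r}\big).$$

*Proof.* We show by induction that $H_j\ge\phi-j\eta$ outside $U_j$, for $j<r$. This is vacuous for $j=0$. If it holds for $j-1$, then $\ell'_z(z)\ge\phi(z)-(j-1)\eta$ for every $z\in D$. So each piece of $\phi$, lowered by $(j-1)\eta$, is at most $H'_j$ on $S_j$. Outside $U_j$, the lowered piece is then at most $H_j'+\eta\le H_j+\eta$. This completes the induction.

After Step 3, each small cube contains a point at which $H_r\ge\phi-(r-1)\eta$. By tameness, $\phi-H_r$ varies by at most $2d\eta$ on a small cube. The error is therefore at most $\epsilon/\Gamma$.

The first round makes $O(Q)$ queries in expectation. Lemma 4.4, applied conditionally on the earlier rounds, gives $\mathbb E|U_j|=O(T/\lambda_j^2)$. By (10), the expected number of queries in round $j+1$ is
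$$O(1+\lambda_{j+1}\mathbb E|U_j|)=O(Q).$$
This includes the last round, because $\lambda_r=T$. The total is $O(rQ)=O(r^{d+1}\epsilon^{-d\gamma_r})$, and Lemma 4.2 finishes the proof. $\square$

**Corollary 4.6** *Fix $k\ge2$, $\alpha>1$ and $C>0$. Under the assumptions of Section 1, the least $r$ with $N_r(\alpha,\epsilon)\le(L/\sqrt\epsilon)^d\log^C(1/\epsilon)$ is $(1+o(1))\log_2\log(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* By Theorem 4.5, $r=\lceil\log_2\log(1/\epsilon)\rceil$ suffices. If a smaller $r$ suffices, then Theorem 3.5 gives $2^r=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. $\square$

## 5 The Special Case of Exact Solvers

In this section $1\le\alpha\le1+\epsilon$, so the cube problem has tolerance $\epsilon$. The first round will tell us which gradients can occur at each point. The second round spaces its queries accordingly.

### 5.1 Two Rounds Suffice

Put $\sigma=2\epsilon$ and $\eta=\epsilon/((2d+1)\Gamma)$. In the first round, we query a sample $S$ of intensity $\lambda=\epsilon^{-d/2}$. With the notation of (9), define for $x\in D$
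$$F_x(p)=\tau(p)+p\cdot x-H(x),\qquad R_x=\{p\in B:F_x(p)\ge-\sigma\},$$
$$\|v\|_x=\max_{p,p'\in R_x}(p-p')\cdot v.$$
The function $F_x$ is concave, so $R_x$ is convex. Let $q_x$ be the gradient of an answer attaining $H(x)$. The convexity of $H$ gives $F_x(q_x)\ge0$, so $q_x\in R_x$. Write $D'=[\eta,1-\eta]^d$.

**Lemma 5.1** *Let $x,x'\in D$.*

(i) *The set $R_x$ contains the gradient of $\ell_x$, and the gradient of any piece attaining $\phi(x)$.*

(ii) *If $\|x'-x\|_x\le\sigma/2$, then $R_{x'}\subseteq q_x+2(R_x-q_x)$.*

(iii) *If $\|x'-x\|_x\le\sigma/4$, then $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree within a factor $2$.*

(iv) *If $x\in D'$ and $\|v\|_x\le\eta$, then $x+v\in D$.*

*Proof.* (i) Let $\varphi$ be one of these functions, with gradient $p$. On $S$ we have $H\ge\phi\ge\varphi-\epsilon$. Hence
$$\tau(p)+p\cdot x\ge\varphi(x)-\epsilon\ge\phi(x)-\epsilon\ge H(x)-2\epsilon.$$

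(ii) It suffices to consider $p\in R_{x'}\setminus R_x$. Choose $\mu\in(0,1)$ with $F_x(q_x+\mu(p-q_x))=-\sigma$. Concavity gives $F_x(p)\le-\sigma/\mu$. The definition of $\|\cdot\|_x$ gives $(p-q_x)\cdot(x'-x)\le\sigma/(2\mu)$. Since $H(x')\ge H(x)+q_x\cdot(x'-x)$,
$$-\sigma\le F_{x'}(p)\le F_x(p)+(p-q_x)\cdot(x'-x)\le-\frac{\sigma}{2\mu}.$$
Thus $\mu\ge1/2$, as required.

(iii) By (ii), $\|\cdot\|_{x'}\le2\|\cdot\|_x$. In particular $\|x-x'\|_{x'}\le\sigma/2$, so (ii) also applies with $x$ and $x'$ exchanged.

(iv) We have $F_x(q_x+\mu e_i)\ge-\mu(1-x_i)$ and $F_x(q_x-\mu e_i)\ge-\mu x_i$ for $\mu\ge0$. So $R_x$ contains $q_x+\frac{\eta}{1-x_i}e_i$ and $q_x-\frac\eta{x_i}e_i$, both of which lie in $B$. Therefore $\|v\|_x\ge\eta|v_i|/\min\{x_i,1-x_i\}$ for every $i$. $\square$

**Lemma 5.2** $\mathbb E\int_D|R_x|\,dx=O(\epsilon^{d/2})$.

*Proof.* Let $W_p(t)$ be the set of points of $D$ at which $H(x)-p\cdot x$ exceeds its minimum over $D$ by at most $t$. Let $t_p$ be the excess of $\tau(p)$ over this minimum. By Fubini's theorem,
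$$\int_D|R_x|\,dx=\int_B|W_p(t_p+\sigma)|\,dp.$$
If $t_p\le\sigma$, the integrand is at most $|W_p(2\sigma)|$. Otherwise, shrinking $W_p(t_p+\sigma)$ by a factor $4$ towards a minimizer maps it into $W_p(t_p/2)\subseteq V_p$. In that case the integrand is at most $4^d|V_p|$, whose expectation is $O(\epsilon^{d/2})$ by Lemma 4.3.

It remains to bound the volume of
$$Z=\{(x,p):p\in B,\ x\in W_p(2\sigma)\}.$$
We use the change of variables of Minty (1962). If $(x,p)\in Z$ and $x'\in D$, then $H(x)-p\cdot x\le H(x')-p\cdot x'+2\sigma$. For two points $(x,p),(x',p')\in Z$, adding two such inequalities gives $(p-p')\cdot(x-x')\ge-4\sigma$. If also $x+p=x'+p'$, then $\|x-x'\|_2^2\le4\sigma$. The map $(x,p)\mapsto(x,x+p)$ preserves volume, and $x+p$ ranges over a bounded set. So $Z$ has volume $O(\sigma^{d/2})$. $\square$

**Theorem 5.3** *Under the assumptions of Section 1, if $1\le\alpha\le1+\epsilon$, then $N_2(\alpha,\epsilon)=O(L^d\epsilon^{-d/2})$.*

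*Proof.* After the first round, choose points $x_1,x_2,\ldots\in D'$, for as long as possible, such that
$$\|x_j-x_i\|_{x_i}>\eta/2\quad\text{for all }i<j.$$
This requires no queries. Query all these points in the second round.

We first count them. The sets $B_i=\{x:\|x-x_i\|_{x_i}\le\eta/10\}$ lie in $D$ by Lemma 5.1(iv). They are pairwise disjoint. Indeed, if $x\in B_i\cap B_j$ with $i<j$, then two applications of Lemma 5.1(iii) give
$$\|x_j-x_i\|_{x_i}\le\|x-x_i\|_{x_i}+4\|x-x_j\|_{x_j}\le\eta/2,$$
a contradiction.

For $x\in B_i$, the unit ball $(R_x-R_x)^\circ$ of $\|\cdot\|_x$ has volume at most $(20/\eta)^d|B_i|$, again by Lemma 5.1(iii). By (2), it follows that $\int_{B_i}|R_x|\,dx=\Omega(\eta^d)$. So the selection terminates. By Lemma 5.2, the expected number of selected points is $O(\eta^{-d}\epsilon^{d/2})=O(\epsilon^{-d/2})$.

We next bound the error. For $x\in D'$, there is an $i$ with $\|x-x_i\|_{x_i}\le\eta/2$. Let $\varphi$ be a piece attaining $\phi(x)$, and let $p$ and $p'$ be the gradients of $\varphi$ and $\ell_{x_i}$. By Lemma 5.1(i) and (ii), both lie in $q_{x_i}+2(R_{x_i}-q_{x_i})$. Since $\varphi(x_i)\le\ell_{x_i}(x_i)$,
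$$\phi(x)-\ell_{x_i}(x)\le(p-p')\cdot(x-x_i)\le2\|x-x_i\|_{x_i}\le\eta.$$
By tameness, the error on all of $D$ is at most $(2d+1)\eta=\epsilon/\Gamma$. The theorem follows from Lemma 4.2. $\square$

### 5.2 Optimality of the Bounds

Two standard hidden-point arguments complete the picture.

**Theorem 5.4** *Under the assumptions of Section 1, let $1\le\alpha\le1+\epsilon$. Then $N_1(\alpha,\epsilon)=\Theta(L^d\epsilon^{-d})$, and $N_r(\alpha,\epsilon)=\Theta(L^d\epsilon^{-d/2})$ uniformly for $r\ge2$.*

*Proof.* The upper bounds are Theorems 4.5 and 5.3. Their constants depend on $\alpha$ only through $\Gamma\le2(k+1)^2$.

An exact solver is an $\alpha$-solver, and $\alpha(1+\epsilon)\le1+3\epsilon$. It therefore suffices to prove the lower bounds for $\alpha=1$. We use the notation of Section 3.1 and the following observation. If $\zeta\le1/(2k)$ and $|u_i^t(w)-1/k|\le\zeta$ for all $i$, then the numbers $\ln w_i+t_i$ agree up to $O(\zeta)$. As $\sum_it_i=0$, the vector $w$ then determines $t$ up to $O(\zeta)$.

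In both cases below, $t^*$ is uniform in $\Lambda_s$ and $w_i^*=1/(kb_i^{t^*})$.

*One round.* Let $s=\epsilon$. Let $Y$ consist of $b^{t^*}$ and the $2k$ vectors $b^{t^*}[\psi]$ with $\psi(v)=2\epsilon\pm(v_i-1/k)/4$. Let $g(y)=\min\{1+2\epsilon,\ w^*\cdot y\}$. By (3), the algorithm succeeds only if the solver returns $b^{t^*}$. This requires a query $w$ with $|u_i^{t^*}(w)-1/k|\le8\epsilon$ for all $i$. The queries are independent of $t^*$, and each has this property for $O(1)$ sites. So $\Omega(\#\Lambda_s)=\Omega(L^d\epsilon^{-d})$ queries are needed.

*Any number of rounds.* Let $s=2\sqrt\epsilon$. Let $Y_0$ consist of the vectors $b^{t+s(e_j-e_i)}$ for $t\in\Lambda_s$ and $1\le i,j\le k$. Put
$$Y=Y_0\cup\{b^{t^*}/(1+2\epsilon)\},\qquad g(y)=\min\{1,\ w^*\cdot y\}.$$
By the inequality of arithmetic and geometric means, $g=1$ on $\operatorname{conv}(Y_0)$. So the algorithm must obtain the extra vector.

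The solver returns the extra vector only when it is the unique optimum, and otherwise uses a fixed exact solver for $Y_0$. If it is returned for $w$, then $u=u^{t^*}(w)$ satisfies, for all $i\ne j$,
$$1-2\epsilon<1+u_i(e^{-s}-1)+u_j(e^s-1)\le1-(u_i-u_j)s+s^2.$$
Hence $|u_i-1/k|\le2s$ for all $i$, and each query succeeds for only $O(1)$ sites. Until a query succeeds, the run coincides with the blank run on $Y_0$, which is independent of $t^*$. So $\Omega(\#\Lambda_s)=\Omega(L^d\epsilon^{-d/2})$ queries are needed. $\square$

## A Appendix

**Proof of Lemma 4.3:** Fix $p$ and $t\in(0,1)$, and put $t'=(2d)^{-d}t$. We represent an ellipsoid as $\{o+Av:\|v\|_2\le1\}$, with $A$ symmetric and positive semidefinite. Let $\mathcal K$ be the set of pairs $(o,A)$ whose ellipsoid lies in $D$ and has volume at least $t'$. This set is non-empty and compact. It is convex because the determinant is log-concave.

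For a finite set $S'\subset D$ containing the origin, consider the triples $(\omega,o,A)\in\mathbb R\times\mathcal K$ that satisfy the following constraint for each $z\in S'$:
$$\ell_z(x)-p\cdot x\le\omega\quad\text{for all }x\text{ in the ellipsoid of }(o,A).$$
Each constraint defines a closed convex set in a space of dimension $b=1+d+d(d+1)/2$. Let $\mathcal E(S')$ be the ellipsoid of the lexicographically smallest feasible triple.

The triples that are lexicographically smaller than the optimum for $S$ form a convex set, which misses the intersection of the constraints of $S$. By Helly's theorem, it already misses the intersection of at most $b$ of them. So there is a set $S_0\subseteq S$ of at most $b$ points such that
$$\mathcal E(S')=\mathcal E(S)\quad\text{whenever }S_0\cup\{0\}\subseteq S'\subseteq S.$$

Suppose that $|V_p|>t$. Take the John ellipsoid of the closure of $V_p$, and shrink it by a factor $2$. The result lies in $V_p$ and has volume at least $t'$. The optimal $\omega$ for $S$ is therefore less than $\tau(p)$, and so $\mathcal E(S)$ contains no point of $S$.

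Color each point of the Poisson process red or blue by an independent fair coin. Let $S_{\rm red}$ consist of the red points and the origin. Given any $S$ with $|V_p|>t$, we have $S_0\subseteq S_{\rm red}$ with probability at least $2^{-b}$. In that case, $\mathcal E(S_{\rm red})$ contains no blue point. On the other hand, the blue points form a Poisson process of intensity $\lambda/2$ that is independent of $S_{\rm red}$. They avoid $\mathcal E(S_{\rm red})$ with probability at most $e^{-\lambda t'/2}$. Hence
$$\Pr\big[|V_p|>t\big]\le2^b\exp\Big(-\frac{\lambda t}{2(2d)^d}\Big).$$
Since $|V_p|\le1$, this bound holds for all $t>0$. Integrating it gives both moment estimates. $\square$
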